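# Estimating a Sum by Capped Recapture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motwani, Panigrahy and Xu proved that $\tilde O(\sqrt[3]{n})$ samples suffice to estimate the sum of $n$ non-negative variables, if variables can be sampled both uniformly and in proportion to their values. We give a short proof of this theorem. Our estimator draws three batches of equal size and outputs one ratio. It does not search for a threshold, choose between subroutines, or repeat itself to boost confidence. The analysis needs one elementary lemma and the Chernoff bound. For relative error $\epsilon$ and failure probability $\delta$, the estimator takes $O(n^{1/3}L^{2/3}+L)$ samples, where $L=\Theta(\epsilon^{-2}\log(2/\delta))$. This improves the original bound.

## 1 Introduction

We want to approximate the sum of $n$ non-negative variables after inspecting only a few of them. Uniform samples alone cannot do this, because they are likely to miss a single variable that carries the whole sum. Motwani, Panigrahy and Xu [7] therefore studied *linear weighted sampling*, which returns each variable with probability proportional to its value. Their main theorem says that the two kinds of sampling together give relative error $\epsilon$, with probability at least $1-\delta$, from

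$$O\!\left(n^{1/3}\,\epsilon^{-9/2}\log n\,\Big(\log\tfrac1\delta+\log\tfrac1\epsilon+\log\log n\Big)\right)\tag{1}$$

samples. They also showed that the exponent $1/3$ is optimal.

In this paper we give a simpler proof. We estimate the size of some part of the sum and divide by an estimate of the fraction of the sum that this part represents. The part consists of the variables found in an initial weighted sample, counted in full, and all other variables, counted up to a cap. The cap is a fixed multiple of the total value found in the initial sample. With this choice, one formula works for every input.

### 1.1 Applications

Linear weighted sampling is available whenever objects are grouped into classes and we can draw a random object: the class of that object is a weighted sample. Examples include estimating the size of the web from the sizes of its domains [7], and counting the edges of a graph from random vertices, random edges and degree queries [1]. Our estimator can be used unchanged in both settings.

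### 1.2 Related Work

The proof in [7] locates roughly the $n^{2/3}$ largest variables. It estimates their sum by cutting them into equal pieces and testing successive guesses against the waiting time for a repeated sample. The other variables are grouped into geometric levels, which are counted by uniform sampling.

The simplest earlier proof we know is due to Beretta and Tětek [1]. For constant $\delta$ they obtain $O(n^{1/3}/\epsilon^{4/3})$ samples and prove this optimal for $\epsilon\ge n^{-1/2}$. Their algorithm estimates a quantile of the values and then the share of the sum above that quantile. Depending on the share, it runs either a collision estimator on the large variables or a harmonic-mean estimator. Each branch has its own variance analysis, and confidence is boosted by repetition. Our proof needs neither the quantile, nor the test, nor the two separate estimators.

Dividing a known part by its estimated share is the classical capture–recapture method. Bhattacharya, Mondal and Pradhan [2] and Fan and Shin [5] apply it to a set of weighted samples. The warm-up estimator in Section 3 is essentially that of [5] with a fixed sample size. Chanda [3] estimates average degree by dividing a truncated mean, found by uniform sampling, by its share, found by weighted sampling. His truncation threshold comes from a search. These ratios, and ours, are instances of the bridge sampling identity studied by Meng and Wong [6].

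Our contribution is to put the captured and capped variables into a single ratio, and to compute the cap directly from the captured total.

## 2 Definitions and Summary of Results

We use the model of [7]. There are $n$ *buckets* with real *sizes* $x_1,\dots,x_n\ge0$. The algorithm knows $n$ and wants $S=\sum_i x_i$. We assume $S>0$, so that weighted sampling is defined. A *uniform sample* is bucket $i$ with probability $1/n$. A *linear weighted sample*, or just *weighted sample*, is bucket $i$ with probability $x_i/S$. Samples are independent, and each reveals the bucket's label and size. For $0<\epsilon,\delta<1$, an *$(\epsilon,\delta)$-estimator* returns, on every input, a number $S'$ such that $\Pr[|S'-S|\le\epsilon S]\ge1-\delta$.

Throughout, let
$$L=\left\lceil 27\,\epsilon^{-2}\ln(5/\delta)\right\rceil .$$

We use the standard Chernoff bound [4, Theorem 1.1]: if $Z$ is a sum of independent random variables in $[0,1]$ and $\mu=E[Z]$, then $\Pr[|Z-\mu|>\eta\mu]\le2e^{-\eta^2\mu/3}$ for $0<\eta<1$. Rescaling so that $\mu=L$ and taking $\eta=\epsilon/3$ gives the form we need.

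**Chernoff bound.** *Let $Z$ be a sum of independent non-negative terms, with $E[Z]>0$. If no term can exceed $E[Z]/L$, then $Z/E[Z]\in[1-\frac\epsilon3,1+\frac\epsilon3]$ except with probability at most $2\delta/5$.*

We also use that a quotient of two numbers in $[1-\frac\epsilon3,1+\frac\epsilon3]$ lies in $[1-\epsilon,1+\epsilon]$.

Section 3 proves our only lemma. As a warm-up, it derives an estimator that uses $O(\sqrt{nL}+L)$ weighted samples and no uniform ones.

Section 4 proves the main theorem from the same lemma, with $O(n^{1/3}L^{2/3}+L)$ samples on every run. This is $O(n^{1/3}\epsilon^{-2}\log(2/\delta))$, so it implies (1) for all $\epsilon$ and $\delta$. For constant $\delta$ and $\epsilon\ge n^{-1/2}$ it matches the optimal bound of [1]. For smaller $\epsilon$, where linearly many samples are necessary, the bounds of [1] are better. When $L\le n$, the dependence on $\delta$ is $\log^{2/3}(2/\delta)$, which is less than the cost of boosting by repetition.

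Section 5 recalls the lower bounds of [7] for completeness.

## 3 An $O(\sqrt n)$ Estimator using Linear Weighted Sampling

Draw $m$ weighted samples. Let $A$ be the set of distinct buckets among them, which we call *captured*, and let $W=\sum_{i\in A}x_i$. We first show that $W$ grows linearly with $m$ until it reaches a constant fraction of $S$.

The rate of growth is given by the *weighted median* $\tau$, the least bucket size for which $\sum_{x_i\le\tau}x_i\ge S/2$. Thus $\tau>0$ and
$$\sum_{x_i\le\tau}x_i\ge \frac S2,\qquad \sum_{x_i\ge\tau}x_i\ge \frac S2. \tag{2}$$
The number $\tau$ appears only in the analysis.

**Lemma 1.** *If $m\ge L$, then $W\ge\min(S/4,\;m\tau/8)$ with probability at least $1-\delta/5$.*

*Proof.* Draw the samples one at a time. Call a draw *good* if it finds a new bucket of size at least $\tau$, or if the buckets captured before it already have total size at least $S/4$. While the captured total is below $S/4$, the uncaptured buckets of size at least $\tau$ total at least $S/4$, by (2). So each draw is good with probability at least $1/4$, whatever the earlier draws were.

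Let $G$ be the number of good draws. Conditioning on the draws in turn gives $E[2^{-G}]\le(7/8)^m\le e^{-m/8}$. By Markov's inequality,
$$\Pr[G\le m/8]\le(2/e)^{m/8}\le e^{-m/27}\le\delta/5 .$$
If $G>m/8$ and $W<S/4$, then every good draw added at least $\tau$ to the captured total, so $W\ge m\tau/8$. □

A fresh weighted sample lands in $A$ with probability $W/S$. This suggests the following estimator.

> **Recapture**$(n,\epsilon,\delta)$, with $m=\lceil\max(4L,\,4\sqrt{nL})\rceil$
>
> 1. Draw $m$ weighted samples and compute $A$ and $W$.
> 2. Draw $m$ more weighted samples, and let $R$ count those that land in $A$.
> 3. Output $S'=mW/R$, or $0$ if $R=0$.

**Theorem 1.** *Recapture is an $(\epsilon,\delta)$-estimator with $2m=O(\sqrt{nL}+L)$ samples.*

*Proof.* Fix an outcome of Step 1 satisfying the bound in Lemma 1. By (2), $n\tau\ge S/2$, so
$$E[R]=\frac{mW}S\ge\min\Big(\frac m4,\frac{m^2}{16n}\Big)\ge L .$$
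As $R$ is a sum of independent indicators, the Chernoff bound applies. It shows that $S'/S=E[R]/R\in[1-\epsilon,1+\epsilon]$, except with probability at most $2\delta/5$. Including Lemma 1, the failure probability is at most $3\delta/5$. □

## 4 Combining Uniform and Linear Weighted Sampling

With only about $\sqrt[3]n$ samples, we may never see a captured bucket again. We therefore enlarge the part of the sum that we measure, by letting every uncaptured bucket contribute its size up to a cap $t$. The total of this part must now be estimated by uniform sampling. One of $m$ uniform samples contributes at most $nt/m$ to that estimate. We choose $t$ so that this equals $W/L$, which is small enough for the Chernoff bound.

> **CappedRecapture**$(n,\epsilon,\delta)$, with $m=\lceil\max(4L,\,(16nL^2)^{1/3})\rceil$
>
> 1. Draw $m$ weighted samples. Let $A$ be the set of distinct buckets found and $W$ their total size. Define
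> $$t=\frac{mW}{nL},\qquad y_i=\begin{cases}x_i,& i\in A,\\ \min(x_i,t),& i\notin A.\end{cases}$$
> 2. Draw $m$ uniform samples $u_1,\dots,u_m$, and let $\displaystyle Y'=W+\frac nm\sum_{j:\,u_j\notin A}y_{u_j}$.
> 3. Draw $m$ weighted samples $v_1,\dots,v_m$, and let $\displaystyle R=\sum_{j=1}^m \frac{y_{v_j}}{x_{v_j}}$.
> 4. Output $S'=mY'/R$.

The algorithm computes $y_i$ only when it samples bucket $i$. Weighted samples have positive size, so $t>0$, $R>0$, and all the divisions are defined.

**Theorem 2 (main theorem).** *CappedRecapture is an $(\epsilon,\delta)$-estimator with $3m=O(n^{1/3}L^{2/3}+L)$ samples.*

*Proof.* Fix an outcome of Step 1 satisfying the bound in Lemma 1. This fixes the numbers $y_i\in[0,x_i]$ and their sum $Y=\sum_i y_i\ge W$. Over the fresh samples of Steps 2 and 3,
$$E[Y']=W+\sum_{i\notin A}y_i=Y,\qquad E[R]=m\sum_{x_i>0}\frac{x_i}S\cdot\frac{y_i}{x_i}=\frac{mY}S .$$
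We check that the Chernoff bound applies to both $Y'$ and $R$.

Each uniform sample contributes at most $nt/m=W/L$ to $Y'$. The constant $W$ can be written as $L$ constant terms, each equal to $W/L$. So $Y'$ is a sum of independent non-negative terms, each at most $W/L\le E[Y']/L$.

The terms of $R$ are independent and lie in $[0,1]$, so we need $E[R]\ge L$, that is, $Y\ge LS/m$. If $W\ge S/4$, this follows from $Y\ge W$ and $m\ge4L$. Otherwise $W\ge m\tau/8$, and $m^3\ge16nL^2$ gives
$$t\ge\frac{m^2\tau}{8nL}\ge\frac{2L}m\,\tau .$$
Since $2L/m\le1$, every bucket with $x_i\le\tau$ then has $y_i\ge(2L/m)\,x_i$. Summing over these buckets and using (2) gives $Y\ge LS/m$.

Hence, except with probability at most $4\delta/5$, both $Y'/E[Y']$ and $R/E[R]$ lie in $[1-\frac\epsilon3,1+\frac\epsilon3]$. In that case
$$\frac{S'}S=\frac{Y'/E[Y']}{R/E[R]}\in[1-\epsilon,1+\epsilon].$$
Including the $\delta/5$ from Lemma 1, the failure probability is at most $\delta$. □

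An approximate value $n'$ with $|n'-n|\le\gamma n$, where $\gamma<1$, may be used in place of $n$ throughout the algorithm. Then $E[Y']=W+(n'/n)(Y-W)$, which is still at least $W$ and is within a factor $1\pm\gamma$ of $Y$. The same proof applies, and the output incurs one further factor of $1\pm\gamma$.

## 5 Lower Bounds

For fixed $\epsilon$ and $\delta$, both estimators are optimal up to constant factors. The argument is that of [7], and we claim no simplification of it. We use several inputs instead of two in order to cover $\delta\ge1/2$.

In *general weighted sampling*, bucket $i$ is returned with probability proportional to $f(x_i)$. We require $f(0)\ge0$ and $f(x)>0$ for $x>0$, so that the sampling is defined on every input.

**Theorem 3 ([7]).** *Fix $\epsilon,\delta\in(0,1)$ and a finite family of sampling functions, none depending on $n$. Every $(\epsilon,\delta)$-estimator using this family needs $\Omega(\sqrt[3]n)$ samples. If every function in the family has $f(0)=0$, it needs $\Omega(\sqrt n)$ samples.*

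*Proof.* Choose integers $\rho>(1+\epsilon)/(1-\epsilon)$ and $K>1/(1-\delta)$. Let $n$ be large and $N=\lceil n^{2/3}\rceil$. For $1\le j\le K$, input $j$ has $\rho^jN$ buckets of size $1$ at uniformly random labels, and all other buckets have size $0$. No output is accurate for two of these inputs.

Call a sample *typical* if its label is new and its size is $1$ when $f(0)=0$, or $0$ when $f(0)>0$. Suppose the estimator takes at most $k$ samples. Given the past, a sample with $f(0)=0$ is atypical with probability at most $k/N$. A sample with $f(0)>0$ has size $1$ with probability $O(N/n)$ and repeats an empty bucket with probability $O(k/n)$. The probability of any atypical sample is therefore at most $p=O(k^2/N+kN/n)$.

By symmetry, the label of a typical sample is uniform among the unseen labels. So the run on each input can be coupled, except with probability $p$, with one ideal run in which all samples are typical. The ideal run is accurate for each input with probability at least $1-\delta-p$. These $K$ events are disjoint, so $p\ge1-\delta-1/K>0$. This forces $k=\Omega(\sqrt[3]n)$.

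If every function has $f(0)=0$, take $N=\lfloor n/\rho^K\rfloor$ instead. We may then take $p=k^2/N$, which forces $k=\Omega(\sqrt n)$. □
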